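# A SHORT PROOF OF LOCAL LINEAR GROWTH FOR A CLASS OF FIRST-ORDER STOCHASTIC DOMINANCE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Claus and Schultz gave sufficient conditions for local linear growth of the probability functions describing first-order dominance constraints induced by linear recourse. They assume a density bounded away from zero on the support, a direction relaxing all defining inequalities, and certain nondegeneracy conditions. We prove their growth theorems by covering one ball with finitely many translates of one set. This replaces their analysis of perturbed facets. The argument is uniform over compact sets of levels at which the assumptions hold, and it yields metric regularity of the corresponding constraints directly.

**Key words.** Stochastic programming, stochastic dominance, growth condition, metric regularity.

**AMS subject classifications.** 90C15, 90C31, 60E15.

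## 1. Introduction.

Dominance constraints entered stochastic programming through [5]. Their behavior under changes of the probability distribution is studied in [3] for the first order and in [4] for higher orders. For chance constraints, Henrion and Römisch [8] reduced quantitative stability to a growth condition. Claus and Schultz [1] verified this condition for a class of two-stage models, and their result is the subject of the present paper.

The cost of a first-stage decision $x$ under the outcome $z\in\mathbb R^s$ is

$$f(x,z):=c^\top x+\min\{q^\top y \mid Wy=z-Tx,\ y\in\mathbb R^{m_2}_+\}.$$

We assume throughout:

**(A1)** $W(\mathbb R_+^{m_2})=\mathbb R^s$.

**(A2)** $M_D:=\{w\in\mathbb R^s\mid W^\top w\le q\}\neq\emptyset$.

Then $M_D$ is a polytope. If $d_1,\dots,d_N$ are its vertices, linear programming duality gives

$$f(x,z)=c^\top x+\max_{i=1,\dots,N}d_i^\top(z-Tx). \tag{1.1}$$

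In particular, $f$ is continuous on $\mathbb R^{m_1}\times\mathbb R^s$.

Let $\mu$ be the distribution of $z$, let $\nu$ be the distribution of a real-valued benchmark, and let $X\subseteq\mathbb R^{m_1}$ be a nonempty polyhedron. For a level $\eta\in\mathbb R$, put

$$Q_\eta(x):=\{z\in\mathbb R^s\mid f(x,z)\le\eta\},\qquad F_\eta(x):=\mu[Q_\eta(x)]-\nu[(-\infty,\eta]].$$

The decisions whose cost is stochastically smaller than the benchmark form the set

$$C(\mu):=\{x\in X\mid F_\eta(x)\ge0\ \ \forall\eta\in\mathbb R\}.$$

The main result of [1] is that $F_\eta$ is growing in the sense of [8] under the assumptions listed below. It is proved for one level in [1, Theorem 2.5] and carried over to finitely many levels in [1, Theorem 3.3]. The proof selects a facet of $Q_\eta(x_0)$ and tracks it as $x$ varies, allowing for redundant inequalities. It then applies Hoffman's theorem to keep an $(s-1)$-dimensional ball inside that facet, changes coordinates, and builds a box over it. We know of no other proof in the literature.

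Two ingredients of [1] are retained here. We move $x$ in a direction that enlarges the polyhedron, and we bound the probability gained by means of the volume gained. To estimate this volume, we move a ball in $n$ equal steps from inside the polyhedron to its outside. Each point of the ball visits the added region when it first leaves the polyhedron. That region therefore has at least $1/n$ times the volume of the ball.

Counting first exits is a known device. It appears in Gromov's mass transport proof [7] of the isoperimetric inequality of Coulhon and Saloff-Coste [2]; see the account in [9, Section 4.1]. Comparing a set with its translates is also the basis of the covariogram approach to perimeter [6]. Our contribution is the application to the growth condition, and no result of these works or of [1] is used in the proofs.

Section 2 treats a single level. Section 3 passes to compact sets of levels. It also points out a conflict between two hypotheses of [1, Theorem 3.3] and gives a version free of it. Section 4 derives metric regularity.

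Numbered references to [1] concern its manuscript version. The displayed statement of Theorem 2.5 is missing from our copy, so we take its hypotheses from the preceding text and from its proof.

## 2. Local linear growth at a fixed level $\eta$.

Denote by $\lambda$ the Lebesgue measure on $\mathbb R^s$ and by $B_r(\cdot)$ closed Euclidean balls. Inequalities between vectors are componentwise. Let $D$ be the matrix with rows $d_i^\top$, let $\mathbf 1=(1,\dots,1)^\top$, and set $H:=DT-\mathbf 1c^\top$. By (1.1),

$$Q_\eta(x)=\{z\in\mathbb R^s\mid Dz\le\eta\mathbf 1+Hx\}. \tag{2.1}$$

We need the growth condition of [8] only for scalar functions.

**Definition 2.1.** Let $K\subseteq\mathbb R^{m_1}$ be closed and $x_0\in K$. A function $F:\mathbb R^{m_1}\to\mathbb R$ has *local linear growth* at $x_0$ with respect to $K$ if there are $r,p>0$ such that, for every $x\in K\cap B_r(x_0)$ and every $\epsilon>0$, some $\hat x\in K\cap B_\epsilon(x)$ satisfies

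$$F(\hat x)>F(x)+p\|\hat x-x\|.$$

If $F(x_0)\ge0$, then $F$ is called *growing* at $x_0$ with respect to $K$ provided that

1. $F$ is upper semicontinuous near $x_0$, and
2. $F$ has local linear growth at $x_0$ with respect to $K$ in case $F(x_0)=0$ or $F$ is discontinuous at $x_0$.

As in [1, Condition 1], local linear growth will be established whether or not the case in item 2 occurs. Item 1 is standard.

**Lemma 2.2.** *Assume (A1), (A2). Then $F_\eta$ is upper semicontinuous for every $\eta\in\mathbb R$.*

**Proof.** Let $x_j\to x$. If $f(x,z)>\eta$, then $f(x_j,z)>\eta$ for large $j$. Hence the indicator functions satisfy $\limsup_j\chi_{Q_\eta(x_j)}\le\chi_{Q_\eta(x)}$. The reverse Fatou lemma gives $\limsup_j\mu[Q_\eta(x_j)]\le\mu[Q_\eta(x)]$. □

The assumptions of [1], with their original labels, are as follows.

**(G1)** $d_i\ne0$ for $i=1,\dots,N$.

**(G2)** There is a vector $u$ with $Hu>0$.

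**(G3)** $\mu$ has a density with respect to $\lambda$.

**(G4)** $\operatorname{supp}(\mu)$ is compact, and for some $v>0$ the density is at least $v$ at $\lambda$-almost every point of $\operatorname{supp}(\mu)$.

**(L1)** $Q_\eta(x_0)$ has full dimension.

**(L2)** $x_0\in\operatorname{int}X$.

**(L3)** $\operatorname{bd}Q_\eta(x_0)\cap\operatorname{int}\operatorname{supp}(\mu)\ne\emptyset$.

We fix a vector $u$ as in (G2), normalized so that $\|u\|=1$.

**Remark 1.** In [1], the bound in (G4) is written as holding $\mu$-almost everywhere. It is used $\lambda$-almost everywhere, both in [1, Remark 8] and in the proof of [1, Theorem 2.5]. This reading is necessary: Example 1 below shows that the theorem fails otherwise.

The next result contains [1, Theorem 2.5].

**Theorem 2.3.** *Assume (A1), (A2), (G1)–(G4), and let $(x_0,\eta)$ satisfy (L1) and (L3). Then there are $r,p>0$ such that*

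$$F_\theta(x+tu)\ge F_\theta(x)+pt\qquad\text{whenever } x\in B_r(x_0),\ |\theta-\eta|\le r,\ 0\le t\le r. \tag{2.2}$$

*If (L2) also holds, then $F_\eta$ has local linear growth at $x_0$ with respect to $X$. If moreover $F_\eta(x_0)\ge0$, it is growing there.*

**Proof.** **Step 1:** We find a ball that stays inside the polyhedron and a translate of it that stays outside.

By (L3), some open ball $U\subseteq\operatorname{supp}(\mu)$ is centered at a boundary point of $Q_\eta(x_0)$. It contains a point $z_+\notin Q_\eta(x_0)$. By (L1), the polyhedron $Q_\eta(x_0)$ is the closure of its interior, so $U$ also contains a point $z_-\in\operatorname{int}Q_\eta(x_0)$. An inequality with nonzero normal cannot be active at an interior point. Thus (G1) gives

$$f(x_0,z_-)<\eta<f(x_0,z_+).$$

Put $e:=z_+-z_-$. Since $f$ is continuous and $U$ is open, there is $r>0$ such that $B:=B_r(z_-)$ satisfies

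$$B\subseteq U\cap Q_\theta(x),\qquad B+e\subseteq U\setminus Q_\theta(x) \tag{2.3}$$

whenever $x\in B_r(x_0)$ and $|\theta-\eta|\le r$.

**Step 2:** We show that moving $x$ along $u$ makes room for a step along $e$.

As $Hu>0$, we can choose $\tau\ge r$ with $De\le\tau Hu$. Fix $x,\theta$ as in (2.3) and $t\in(0,r]$. Write

$$Q:=Q_\theta(x),\qquad Q':=Q_\theta(x+tu),\qquad n:=\lceil\tau/t\rceil\le 2\tau/t.$$

Passing from $Q$ to $Q'$ raises the right-hand side in (2.1) by $tHu$. This vector is nonnegative, and $tHu\ge(\tau/n)Hu\ge De/n$. Therefore

$$Q\subseteq Q'\qquad\text{and}\qquad Q+e/n\subseteq Q'. \tag{2.4}$$

**Step 3:** We cover $B$ by $n$ translates of the Borel set $S:=U\cap(Q'\setminus Q)$.

Let $z\in B$. By (2.3), the sequence $z,\ z+e/n,\ \dots,\ z+e$ starts in $Q$, ends outside $Q$, and stays in the convex set $U$. By (2.4), its first term outside $Q$ lies in $Q'$, hence in $S$. Consequently

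$$B\subseteq\bigcup_{j=1}^n\Big(S-\frac jn\,e\Big),\qquad\text{so}\qquad\lambda[B]\le n\,\lambda[S].$$

Now (G3) and (G4) yield

$$F_\theta(x+tu)-F_\theta(x)=\mu[Q'\setminus Q]\ \ge\ v\lambda[S]\ \ge\ \frac{v\lambda[B]}{n}\ \ge\ \frac{v\lambda[B]}{2\tau}\,t.$$

This proves (2.2) with $p:=v\lambda[B]/(2\tau)$, the case $t=0$ being trivial.

Under (L2), keep $p$ and decrease $r$ until $B_{2r}(x_0)\subseteq X$. Then $\hat x:=x+\min\{r,\epsilon\}u$ establishes local linear growth with constants $r$ and $p/2$. The last assertion follows from Lemma 2.2. □

**Remark 2.** Assumptions (G3) and (G4) entered only through the bound $\mu[S]\ge v\lambda[S]$ for Borel sets $S\subseteq U$. The ball $U$ may be arbitrarily small. These two assumptions can therefore be replaced by a positive lower bound on the density near one boundary point of $Q_\eta(x_0)$. This covers nondegenerate normal distributions, for instance.

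**Example 1.** Take $X=\mathbb R$, $s=1$, $W=(1,-1)$, $q=(1,1)^\top$, $T=0$ and $c=-1$. Then $f(x,z)=|z|-x$ and $H=(1,1)^\top$, and (A1), (A2), (G1), (G2) hold.

Let $E\subset[0,1]$ be compact and nowhere dense with $\lambda[E]=1/2$. Let $\mu=\nu$ have density $2\chi_{[0,1]\setminus E}$. The support is $[0,1]$, and the density equals $2$ at $\mu$-almost every point. Choose $x_0=0$ and a Lebesgue density point $\eta\in(0,1)$ of $E$. Then (L1)–(L3) hold and $F_\eta(0)=0$. However,

$$|F_\eta(x)|\le2\lambda\big[[\eta-|x|,\eta+|x|]\setminus E\big]=o(|x|)\qquad(x\to0).$$

Hence $F_\eta$ is not growing at $0$, which justifies Remark 1.

## 3. Local linear growth uniformly in $\eta$.

For a nonempty compact set $A\subset\mathbb R$, let $F_A:=\inf_{\eta\in A}F_\eta$. The local assumptions now read:

**(L1\*)** $Q_{\min A}(x_0)$ has full dimension.

**(L2\*)** $x_0\in\operatorname{int}X$.

**(L3\*)** $\operatorname{bd}Q_\eta(x_0)\cap\operatorname{int}\operatorname{supp}(\mu)\neq\emptyset$ for every $\eta\in A$.

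**(L4\*)** $F_A(x_0)\ge0$.

**Theorem 3.1.** *Let $A\subset\mathbb R$ be nonempty and compact. Assume (A1), (A2), (G1)–(G4) and (L1\*)–(L3\*). Then there are $r,p>0$ such that $B_{2r}(x_0)\subseteq X$ and*

$$F_A(x+tu)\ge F_A(x)+pt\qquad\text{whenever } x\in B_r(x_0),\ 0\le t\le r. \tag{3.1}$$

*In particular, $F_A$ has local linear growth at $x_0$ with respect to $X$. If (L4\*) also holds, it is growing there.*

**Proof.** The sets $Q_\eta(x_0)$ increase with $\eta$, so (L1) holds for every $\eta\in A$. Let $r_\eta,p_\eta$ be the constants in (2.2). Finitely many of the intervals $(\eta-r_\eta,\eta+r_\eta)$ cover $A$. Take the least of the corresponding $r_\eta$ and $p_\eta$ as $r$ and $p$, and decrease $r$ until $B_{2r}(x_0)\subseteq X$. The inequality in (2.2) then holds for all $\theta\in A$, and taking infima gives (3.1).

Local linear growth follows with $\hat x:=x+\min\{r,\epsilon\}u$ as before. Finally, $F_A$ is upper semicontinuous as an infimum of upper semicontinuous functions. □

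For discrete benchmarks, [1] adds the following assumption.

**(G5)** $\nu$ is concentrated on points $a_1<\dots<a_k$, each of positive probability.

The choice $A=\{a_1,\dots,a_k\}$ in Theorem 3.1 gives [1, Theorem 3.3].

**Corollary 3.2.** *Assume (A1), (A2), (G1)–(G5), and let (L1\*)–(L4\*) hold with $A=\{a_1,\dots,a_k\}$. Then $F_A$ is growing at $x_0$ with respect to $X$.*

**Remark 3.** The hypotheses of this particular statement cannot all hold at once. Since $\nu[(-\infty,a_k]]=1$, we have $F_A\le F_{a_k}\le0$ everywhere. Then (3.1) gives $F_A(x_0)\le-pr$, contrary to (L4\*). Our proof does not exploit this conflict: the estimate (3.1) and local linear growth were obtained without (L4\*).

The conflict disappears when the largest level is treated as a deterministic constraint.

**Corollary 3.3.** *Assume (A1), (A2), (G1)–(G5) with $k\ge2$. Set*

$$A:=\{a_1,\dots,a_{k-1}\},\qquad K:=\{x\in X\mid\operatorname{supp}(\mu)\subseteq Q_{a_k}(x)\}.$$

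*Then $K$ is a polyhedron and $C(\mu)=\{x\in K\mid F_A(x)\ge0\}$. Moreover, $F_A$ is growing with respect to $K$ at every $x_0\in C(\mu)$ that satisfies (L1\*)–(L3\*) for this set $A$.*

**Proof.** Within $X$, the set $K$ is described by the linear inequalities

$$\max_{z\in\operatorname{supp}(\mu)}d_i^\top z\le a_k+(Hx)_i,\qquad i=1,\dots,N.$$

The distribution function of $\nu$ vanishes below $a_1$ and is constant on each $[a_i,a_{i+1})$ and on $[a_k,\infty)$. Since $\mu[Q_\eta(x)]$ is nondecreasing in $\eta$, the levels $a_1,\dots,a_k$ suffice to describe $C(\mu)$. The constraint at $a_k$ says that the closed set $Q_{a_k}(x)$ has probability one, which means that it contains $\operatorname{supp}(\mu)$. This proves the formula for $C(\mu)$.

Now apply Theorem 3.1. For $x\in K\cap B_r(x_0)$, the point $\hat x=x+\min\{r,\epsilon\}u$ lies in $X$ and satisfies $Q_{a_k}(x)\subseteq Q_{a_k}(\hat x)$. It therefore lies in $K$, and growth with respect to $K$ follows. □

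**Example 2.** Keep $X=\mathbb R$ and $f(x,z)=|z|-x$. Let $\mu$ be uniform on $[0,1]$, and let $\nu$ give probability $1/2$ to each of $1/2$ and $1$. Then $K=[0,\infty)$. With $A=\{1/2\}$, the point $x_0=0$ satisfies all hypotheses of Theorem 3.1 and Corollary 3.3, and $F_A(x_0)=0$.

## 4. Implications.

In [1], metric regularity is deduced from growth by a general theorem of [8]. Since (3.1) holds along a fixed direction, a direct argument is available. For $l\in\mathbb R$, set

$$C_{A,l}(\mu):=\{x\in X\mid F_A(x)\ge l\}.$$

**Theorem 4.1.** *Let $A\subset\mathbb R$ be nonempty and compact. Assume (A1), (A2), (G1)–(G4) and (L1\*)–(L4\*). Then the system $x\in X$, $F_A(x)\ge0$ is metrically regular at $x_0$. That is, there are $p,\delta>0$ with*

$$\operatorname{dist}(x,C_{A,l}(\mu))\le\frac1p\max\{0,\ l-F_A(x)\}\qquad\text{whenever } x\in B_\delta(x_0),\ |l|\le\delta. \tag{4.1}$$

**Proof.** Take $r,p$ from Theorem 3.1. Since $Hu>0$, there is a positive $\delta\le\min\{r,pr/2\}$ such that $H(x+ru)\ge H(x_0+\frac r2u)$ for all $x\in B_\delta(x_0)$. For such $x$ and for $|l|\le\delta$, we obtain from (2.1), (3.1) and (L4\*) that

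$$F_A(x+ru)\ge F_A\big(x_0+\tfrac r2u\big)\ge\tfrac{pr}2\ge l.$$

Let $t$ be the smaller of $r$ and the right-hand side of (4.1). Then $F_A(x+tu)\ge l$, by the last display if $t=r$ and by (3.1) otherwise. Also $x+tu\in B_{2r}(x_0)\subseteq X$. Thus $x+tu$ is a point of $C_{A,l}(\mu)$ at distance $t$ from $x$. □

**Remark 4.** For $|l|,|l'|\le\delta$ and $x\in C_{A,l'}(\mu)\cap B_\delta(x_0)$, estimate (4.1) gives

$$\operatorname{dist}(x,C_{A,l}(\mu))\le|l-l'|/p.$$

Under the assumptions of Theorem 4.1, the mapping $l\mapsto C_{A,l}(\mu)$ is therefore pseudo-Lipschitzian at $(0,x_0)$. Metric regularity is also the constraint qualification required by the stability results for optimal values and solution sets in [8, Theorem 1] and [1, Theorem 4.2].
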